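\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\true}{u^{\dag}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{{\rm HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{An Elementary Error Analysis Of Filters For\\
Statistical Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear inverse problem can be solved by applying a filter to a constant
signal. Iglesias, Lin, Lu and Stuart found convergence rates for the Kalman
filter used in this way, when the forward operator and the prior covariance
are related by a link condition but need not commute. Their proof compares
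two Hilbert scales by means of the Heinz inequality.

We prove these rates by expanding one square. The resulting inequality for
the Kalman gain bounds the variance directly. It also bounds the bias, over
the whole range of smoothness, once the initial error is cut into low and
high frequencies. No operator monotonicity, interpolation theorem or range
inclusion is needed, and all constants are explicit. The minimax rate of the
diagonal case is included. The argument extends to 3DVAR, where the
logarithmic factor in the original bound turns out to be unnecessary.
\end{abstract}

\section{Introduction}\label{se_Intro}

Filters designed for data assimilation are often used to estimate static
parameters, with the unknown regarded as the state of a system that does not
move \cite{ILS2013}. Iglesias, Lin, Lu and Stuart \cite{ILLS} determined the
accuracy of this approach for the linear problem
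\begin{equation}\label{eq:base}
y=A\true+\eta .
\end{equation}
Here $A:X\to Y$ is a compact operator between real separable Hilbert spaces,
$\true$ is the unknown, and $\eta\sim\N(0,\gamma^2I)$ is white noise. The
filter receives data $y_n=A\true+\eta_n$. In {\bf Data Model $1$} the $\eta_n$
are independent copies of $\eta$, and in {\bf Data Model $2$} they all equal
$\eta$.

Suppose that the initial covariance is $\frac{\gamma^2}{\alpha}\Sigma_0$,
that $\|Ax\|\asymp\|\Sigma_0^{a/2}x\|$, and that the initial error lies in the
range of $\Sigma_0^{s/2}$, where $0\le s\le a+2$. The main theorem of
\cite{ILLS} states that, for Data Model $1$, the Kalman mean obeys
\begin{equation}\label{eq:goal}
\E\|m_n-\true\|^2\le C\left(\frac{\alpha}{n}\right)^{\frac{s}{a+1}}
+\frac{\gamma^2}{\alpha}\tr(\Sigma_0).
\end{equation}
A companion theorem gives the minimax rate when $A^*A$ and $\Sigma_0$ are
diagonal in the same basis. The purpose of this paper is to give a short and
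self-contained proof of both results.

The difficulty in \eqref{eq:goal} is the first term, because $A^*A$ and
$\Sigma_0$ need not commute. This term is the squared bias of Tikhonov
regularization in a Hilbert scale, whose order goes back to Natterer
\cite{N1984}. The proof in \cite{ILLS} follows \cite[Ch.~8]{EHN1996}. With
$B_0=A\Sigma_0^{1/2}$, it uses the Heinz inequality and duality to identify
the ranges of fractional powers of $B_0^*B_0$ with those of $\Sigma_0$. Both
the source condition and the error norm are then moved to the scale of
$B_0^*B_0$, where spectral calculus applies. Jones and Simpson \cite{JS} take
the same route for averaged 3DVAR. Math\'e \cite{M2018} treats more general
link conditions by operator concave interpolation and Douglas' range inclusion
theorem, with separate arguments below and above $s=1$.

Energy methods offer another route. Agapiou, Larsson and Stuart \cite{ALS2013}
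combine them with interpolation to obtain posterior contraction rates, under
different hypotheses and with an arbitrarily small loss in the exponent.
Variational proofs designed for nonlinear problems avoid the Heinz inequality,
but they concern noise of finite norm and divide the range of $s$ between two
methods. Egger and Hofmann \cite{EH2018} cover $1\le s\le a+2$ by interpolation
and Young inequalities. Hofmann and Math\'e \cite{HM2018} and Hofmann and Plato
\cite{HP2020} reach rougher solutions by interpolation and comparison with the
minimizer of an auxiliary Tikhonov functional.

Our proof involves a single operator $G$, which is $n$ times the Kalman gain.
With $\tau=\alpha/n$, its definition can be written as
\[
(I-GA)\Sigma_0A^*=\tau G .
\]
The bias operator $I-GA$ is thus controlled by $\|G\|$ in two ways: on high
frequencies by the triangle inequality, and on low frequencies by this
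identity. Hence only $G$ has to be estimated, and expanding one square bounds
both its operator norm and its Hilbert--Schmidt norm. The order of $\|G\|$ is
the classical noise amplification factor in Hilbert scales
\cite{N1984,EHN1996}, and the square is an energy estimate of the kind just
described. Splitting an element into a small part and a smooth part is also
standard, in real interpolation and in the method of approximate source
conditions (see, for example, \cite{RM2020}). Our contribution is the reduction
of the bias, for all $s$ at once, and of the variance to one elementary
inequality.

Section \ref{se_Filters} defines the filters. Section \ref{se_Assumptions}
gives the assumptions and derives a formula for the error. Section
\ref{se_Kalman} contains the main theorems, and Section \ref{se_3DVAR}, on
which they do not depend, treats 3DVAR. The lemmas are proved in the Appendix.
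Theorem numbers in \cite{ILLS} refer to the arXiv version of December 2015.

\section{The Filters}\label{se_Filters}

For the artificial dynamics $u_n=u_{n-1}$, $y_n=Au_n+\eta_n$, the Kalman filter
\cite[Ch.~4]{LSZ2015} starts from a deterministic $m_0\in X$ and a trace class
covariance $C_0$, and computes
\begin{subequations}\label{eq:KF}
\begin{align}
K_n&=C_{n-1}A^*(AC_{n-1}A^*+\gamma^2I)^{-1},\label{eq:Kgain}\\
m_n&=m_{n-1}+K_n(y_n-Am_{n-1}),\label{eq:mean}\\
C_n&=(I-K_nA)C_{n-1}.\label{eq:cov}
\end{align}
\end{subequations}
The last line has the equivalent Joseph form
$C_n=(I-K_nA)C_{n-1}(I-K_nA)^*+\gamma^2K_nK_n^*$. By induction every $C_n$ is
nonnegative and trace class, so the inverses exist and every $K_n$ is
Hilbert--Schmidt.

The 3DVAR filter does not update the covariance. Given numbers $\alpha_n>0$,
it starts from $\zeta_0=m_0$ and computes
\begin{equation}\label{eq:3DVAR}
\K_n=\Sigma_0A^*(A\Sigma_0A^*+\alpha_nI)^{-1},\qquad
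\zeta_n=\zeta_{n-1}+\K_n(y_n-A\zeta_{n-1}).
\end{equation}
The classical method has $\alpha_n\equiv\alpha$.

White noise enters these formulae only through Hilbert--Schmidt operators
$F:Y\to X$. As usual, $F\eta$ means $\gamma\sum_k\xi_kFf_k$, where $\{f_k\}$ is
a fixed orthonormal basis of $Y$ and the $\xi_k$ are independent standard
normal variables. In particular $F\eta$ has mean zero and
$\E\|F\eta\|^2=\gamma^2\|F\|_{\HS}^2$.

\section{Assumptions and Basic Properties of the Filter}\label{se_Assumptions}

\subsection{Assumptions}

The first assumption is that of \cite{ILLS}, with the constants named.

\begin{assumption}\label{assp_main}
The following conditions hold:
\begin{description}
\item[(i)] $C_0=\frac{\gamma^2}{\alpha}\Sigma_0$, where $\alpha,\gamma>0$ and
$\Sigma_0$ is self-adjoint, positive and injective;
\item[(ii)] for some $a>0$ and $L\ge1$,
\begin{equation}\label{eq:link}
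L^{-1}\|\Sigma_0^{a/2}x\|\le\|Ax\|\le L\|\Sigma_0^{a/2}x\|,\qquad x\in X;
\end{equation}
\item[(iii)] $m_0-\true=\Sigma_0^{s/2}v$ for some $v\in X$ and $0\le s\le a+2$;
\item[(iv)] $\Sigma_0$ is trace class.
\end{description}
\end{assumption}

We fix an orthonormal basis $\{e_i\}$ of $X$ with $\Sigma_0e_i=\lambda_ie_i$,
$\lambda_i>0$, and write $x_i=\ip{x}{e_i}$ for the coordinates of a vector
$x$. The second assumption describes the diagonal case.

\begin{assumption}\label{assp_diag}
Item (i) above holds, $m_0=0$, and $A^*Ae_i=\kappa_i^2e_i$, where
\[
\lambda_i=i^{-1-2\epsilon},\qquad L^{-1}i^{-p}\le\kappa_i\le Li^{-p}
\]
for some $\epsilon,p>0$ and $L\ge1$. With $\nu:=1+2\epsilon+2p$, there is
$\beta\in[0,\nu]$ such that $M^2:=\sum_i i^{2\beta}(\true_i)^2<\infty$.
\end{assumption}

Assumption \ref{assp_diag} implies items (i), (ii) and (iv) of Assumption
\ref{assp_main} with $a=\frac{2p}{1+2\epsilon}$, since then
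$\lambda_i^a=i^{-2p}$. The restriction $\beta\le\nu$ is necessary; see Remark
\ref{rem_statement}.

\subsection{Filter Properties}

Fix $n\ge1$ and put
\begin{equation}\label{eq:G}
\tau=\frac{\alpha}{n},\qquad
G=\Sigma_0A^*(\tau I+A\Sigma_0A^*)^{-1},\qquad R=I-GA .
\end{equation}
Rearranging $G(\tau I+A\Sigma_0A^*)=\Sigma_0A^*$ gives
\begin{equation}\label{eq:key}
R\Sigma_0A^*=\tau G .
\end{equation}

We need the well-known closed form of the error $d_n=m_n-\true$, and derive it
here with bounded operators only. Let $T_j=I+\frac{j}{\alpha}\Sigma_0A^*A$.
If $T_{j-1}C_{j-1}=C_0$, as is true for $j=1$, then
\[
T_jC_{j-1}A^*=\alpha^{-1}\Sigma_0A^*(\gamma^2I+AC_{j-1}A^*).
\]
By \eqref{eq:Kgain} this says that $T_jK_j=\alpha^{-1}\Sigma_0A^*$. Hence
$T_j(I-K_jA)=T_{j-1}$, and $T_jC_j=C_0$ by \eqref{eq:cov}. So these identities
hold for all $j\ge1$. Apply $T_j$ to the recursion
$d_j=(I-K_jA)d_{j-1}+K_j\eta_j$ and sum over $j$ to get
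\[
T_nd_n=d_0+\tau^{-1}\Sigma_0A^*\bar\eta,\qquad
\bar\eta=\frac1n\sum_{j=1}^n\eta_j .
\]
By \eqref{eq:key}, $RT_n=R+GA=I$. Multiplying by $R$ therefore yields
\[
d_n=J_1+J_2,\qquad J_1=Rd_0,\quad J_2=G\bar\eta .
\]
Since $J_1$ is deterministic and $J_2$ has mean zero,
\begin{equation}\label{eq:bv}
\E\|m_n-\true\|^2=\|J_1\|^2+\E\|J_2\|^2 .
\end{equation}
The white noise $\bar\eta$ has covariance $\frac{\gamma^2}{n}I$ in Data Model
$1$ and $\gamma^2I$ in Data Model $2$.

\section{Error Analysis of the Kalman Filter}\label{se_Kalman}

\subsection{Data Model $1$}

The next two statements are Theorems 1 and 2 of \cite{ILLS}, with the explicit
constants
\[
c_1=(1+2L^2)^2\|v\|^2,\qquad c_2=L^2+1+\frac{1}{2\epsilon}.
\]

\begin{thm}\label{thm_main}
Under Assumption \ref{assp_main} and Data Model $1$, the filter \eqref{eq:KF}
satisfies, for all $n\ge1$,
\[
\E\|m_n-\true\|^2\le c_1\left(\frac{\alpha}{n}\right)^{\frac{s}{a+1}}
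+\frac{\gamma^2}{\alpha}\tr(\Sigma_0).
\]
In particular, if $\alpha=N^{\frac{s}{s+a+1}}$, then
\[
\E\|m_N-\true\|^2\le\bigl(c_1+\gamma^2\tr(\Sigma_0)\bigr)N^{-\frac{s}{s+a+1}}.
\]
\end{thm}

\begin{thm}\label{thm_diag}
Under Assumption \ref{assp_diag} and Data Model $1$, the filter \eqref{eq:KF}
satisfies, for all $n\ge1$,
\[
\E\|m_n-\true\|^2\le L^4M^2\left(\frac{\alpha}{n}\right)^{\frac{2\beta}{\nu}}
+c_2\gamma^2n^{-\frac{2\epsilon}{\nu}}\alpha^{-\frac{1+2p}{\nu}}.
\]
In particular, if $\alpha=N^{\frac{2(\beta-\epsilon)}{1+2\beta+2p}}$, then
\[
\E\|m_N-\true\|^2\le\bigl(L^4M^2+c_2\gamma^2\bigr)
N^{-\frac{2\beta}{1+2\beta+2p}}.
\]
\end{thm}

The last rate is the known minimax rate over Sobolev balls; see \cite{KVZ2011}.

\begin{remark}\label{rem_statement}
Theorem 2 of \cite{ILLS} is printed without an upper bound on $\beta$ and
without a constant in its second term. The proof given there allows such a
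constant, and it uses $s\le a+2$, that is, $\beta\le1+2\epsilon+p$. Theorem
\ref{thm_diag} has the wider range $\beta\le\nu$ with which the result is
quoted in \cite[Theorem 1.3]{JS}. Neither qualification can be dropped.
\begin{itemize}
\item The truth $\true=e_1$ has $M=1$ for every $\beta$, and
$\|J_1\|=\tau/(\tau+\kappa_1^2)$. With the stated choice of $\alpha$, the
squared bias has exact order $N^{-2\nu/(1+2\beta+2p)}$. So the rate fails for
$\beta>\nu$.
\item Take $\kappa_i=ci^{-p}$, $n=1$ and $\alpha=c^2$. The variance is at least
$\gamma^2\|G^*e_1\|^2=\gamma^2/(4\alpha)$, which exceeds
$\gamma^2\alpha^{-(1+2p)/\nu}$ for small $c$. Letting $\gamma\to\infty$ shows
that $c_2$ cannot be replaced by $1$.\hfill$\diamondsuit$
\end{itemize}
\end{remark}

Both theorems rest on the first of the following three lemmas.

\begin{lem}[Gain]\label{lem_gain}
Suppose that items (i), (ii) and (iv) of Assumption \ref{assp_main} hold. For
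any $\tau>0$ define $G$ as in \eqref{eq:G}, and put
\[
\delta=\tau^{\frac{1}{a+1}},\qquad
\mu_i=\min\left\{\frac{\lambda_i}{\tau},\frac{L^2}{\lambda_i^{a}}\right\}.
\]
Then $\|G\|\le L\delta^{-a/2}$ and $\|G\|_{\HS}^2\le\sum_i\mu_i$.
\end{lem}

\begin{lem}[Bias of the Kalman filter]\label{lem_bias}
Under Assumption \ref{assp_main},
\[
\|J_1\|\le(1+2L^2)\|v\|\,\tau^{\frac{s}{2(a+1)}} .
\]
Under Assumption \ref{assp_diag}, $\|J_1\|\le L^2M\tau^{\beta/\nu}$.
\end{lem}

\begin{lem}[Variance of the Kalman filter]\label{lem_var}
Consider Data Model $1$. Under Assumption \ref{assp_main},
\[
\E\|J_2\|^2\le\frac{\gamma^2}{\alpha}\tr(\Sigma_0).
\]
Under Assumption \ref{assp_diag},
$\E\|J_2\|^2\le c_2\gamma^2n^{-1}\tau^{-(1+2p)/\nu}$.
\end{lem}

\begin{proof}[Proof of Theorems \ref{thm_main} and \ref{thm_diag}]
Insert Lemmas \ref{lem_bias} and \ref{lem_var} into \eqref{eq:bv}, with
$\tau=\alpha/n$. For $n=N$, the choice of $\alpha$ in Theorem \ref{thm_main}
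gives $\tau^{s/(a+1)}=\alpha^{-1}=N^{-s/(s+a+1)}$. The choice in Theorem
\ref{thm_diag} gives $\tau=N^{-\nu/(1+2\beta+2p)}$, so that
$\tau^{2\beta/\nu}=N^{-1}\tau^{-(1+2p)/\nu}=N^{-2\beta/(1+2\beta+2p)}$.
\end{proof}

\subsection{Data Model $2$}

Repeating one observation leaves $J_1$ unchanged and multiplies
$\E\|J_2\|^2$ by $n$. The same lemmas thus prove Theorems 3 and 4 of
\cite{ILLS}, the latter read as in Remark \ref{rem_statement}.

\begin{thm}\label{thm_DM2}
For Data Model $2$ the filter \eqref{eq:KF} satisfies
\begin{align*}
\E\|m_n-\true\|^2&\le c_1\left(\frac{\alpha}{n}\right)^{\frac{s}{a+1}}
+\frac{n\gamma^2}{\alpha}\tr(\Sigma_0)
&&\text{under Assumption \ref{assp_main}},\\
\E\|m_n-\true\|^2&\le L^4M^2\left(\frac{\alpha}{n}\right)^{\frac{2\beta}{\nu}}
+c_2\gamma^2\left(\frac{n}{\alpha}\right)^{\frac{1+2p}{\nu}}
&&\text{under Assumption \ref{assp_diag}}.
\end{align*}
For $\alpha=1$ and $n=N$, the first bound equals
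$(c_1+\tr(\Sigma_0))N^{-s/(a+1)}$ when $\gamma^2=N^{-(a+s+1)/(a+1)}$, and the
second equals $(L^4M^2+c_2)N^{-2\beta/\nu}$ when
$\gamma^2=N^{-(1+2\beta+2p)/\nu}$.
\end{thm}

\section{Error Analysis of 3DVAR}\label{se_3DVAR}

Lemma \ref{lem_gain} also controls 3DVAR, with a constant or a varying
parameter. Put
\[
\sigma_n=\sum_{j=1}^n\frac1{\alpha_j},\qquad
\theta_n=\begin{cases}
\max_{j\le n}\alpha_j^{-1}&\text{for Data Model $1$},\\
\sigma_n&\text{for Data Model $2$}.
\end{cases}
\]

\begin{thm}\label{thm_3DVAR}
Under Assumption \ref{assp_main}, for any positive sequence $\{\alpha_j\}$ and
either data model, the filter \eqref{eq:3DVAR} satisfies
\[
\E\|\zeta_n-\true\|^2\le(1+3L^2)^2\|v\|^2\sigma_n^{-\frac{s}{a+1}}
+\gamma^2\theta_n\tr(\Sigma_0).
\]
\end{thm}

\begin{remark}
For $\alpha_j\equiv\alpha$ we have $\sigma_n=n/\alpha$. We then obtain Theorem 7
of \cite{ILLS}, and also Theorem 5 of \cite{ILLS} without its factor $\ln n$.
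Thus the rate of Theorem \ref{thm_main} holds for classical 3DVAR as well. For
general $\alpha_j$ we obtain Theorem 8 of \cite{ILLS} without the hypothesis
$\alpha_n^{-1}\le\tilde c\,\sigma_{n-1}$. Error bounds for the continuous time
versions of both filters, with commuting operators, are given in \cite{LNW}.
\hfill$\diamondsuit$
\end{remark}

Write $\zeta_n-\true=I_1+I_2$, where $I_1=\E\zeta_n-\true$. The mean squared
error is $\|I_1\|^2+\E\|I_2\|^2$, so the theorem follows from the next two
lemmas.

\begin{lem}[Bias of 3DVAR]\label{lem_3bias}
Under Assumption \ref{assp_main},
\[
\|I_1\|\le(1+3L^2)\|v\|\,\sigma_n^{-\frac{s}{2(a+1)}}.
\]
\end{lem}

\begin{lem}[Variance of 3DVAR]\label{lem_3var}
Under Assumption \ref{assp_main},
\[
\E\|I_2\|^2\le\gamma^2\theta_n\tr(\Sigma_0).
\]
\end{lem}

\section{Conclusions}

\begin{itemize}
\item Under a link condition, the bias and the variance of the Kalman filter
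both follow from one inequality for the gain. The link condition is used only
at the exponent at which it is assumed, which is why the Heinz inequality is
not needed.
\item The two limits on the smoothness have separate roles. The condition
$s\ge0$ controls the high frequencies of the initial error, and $s\le a+2$
controls the low frequencies. The value $s=1$, at which several earlier
arguments change method, plays no part.
\item The same inequality bounds the bias of 3DVAR. Under Assumption
\ref{assp_main}, the bounds for classical 3DVAR and for the Kalman filter
differ only in a constant.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ALS2013} S.~Agapiou, S.~Larsson and A.~M.~Stuart,
\emph{Posterior contraction rates for the Bayesian approach to linear
ill-posed inverse problems}, Stochastic Process. Appl. \textbf{123} (2013),
3828--3860.

\bibitem{EH2018} H.~Egger and B.~Hofmann,
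\emph{Tikhonov regularization in Hilbert scales under conditional stability
assumptions}, arXiv:1807.05807 (2018).

\bibitem{EHN1996} H.~W.~Engl, M.~Hanke and A.~Neubauer,
\emph{Regularization of Inverse Problems}, Kluwer, Dordrecht, 1996.

\bibitem{HM2018} B.~Hofmann and P.~Math\'e,
\emph{Tikhonov regularization with oversmoothing penalty for non-linear
ill-posed problems in Hilbert scales}, Inverse Problems \textbf{34} (2018);
arXiv:1705.03289.

\bibitem{HP2020} B.~Hofmann and R.~Plato,
\emph{Convergence results and low-order rates for nonlinear Tikhonov
regularization with oversmoothing penalty term}, Electron. Trans. Numer. Anal.
\textbf{53} (2020), 313--328.

\bibitem{ILS2013} M.~A.~Iglesias, K.~J.~H.~Law and A.~M.~Stuart,
\emph{Ensemble Kalman methods for inverse problems}, Inverse Problems
\textbf{29} (2013), 045001.

\bibitem{ILLS} M.~A.~Iglesias, K.~Lin, S.~Lu and A.~M.~Stuart,
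\emph{Filter based methods for statistical linear inverse problems},
Commun. Math. Sci. \textbf{15} (2017); arXiv:1512.01955.

\bibitem{JS} F.~G.~Jones and G.~Simpson,
\emph{Iterate averaging, the Kalman filter, and 3DVAR for linear inverse
problems}, arXiv:2110.03045 (2021).

\bibitem{KVZ2011} B.~T.~Knapik, A.~W.~van der Vaart and J.~H.~van Zanten,
\emph{Bayesian inverse problems with Gaussian priors}, Ann. Statist.
\textbf{39} (2011), 2626--2657.

\bibitem{LSZ2015} K.~J.~H.~Law, A.~M.~Stuart and K.~C.~Zygalakis,
\emph{Data Assimilation: A Mathematical Introduction}, Springer, 2015.

\bibitem{LNW} S.~Lu, P.~Niu and F.~Werner,
\emph{On the asymptotical regularization for linear inverse problems in
presence of white noise}, arXiv:2004.04451 (2020).

\bibitem{M2018} P.~Math\'e,
\emph{Bayesian inverse problems with non-commuting operators},
arXiv:1801.09540 (2018).

\bibitem{N1984} F.~Natterer,
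\emph{Error bounds for Tikhonov regularization in Hilbert scales},
Applicable Anal. \textbf{18} (1984), 29--37.

\bibitem{RM2020} A.~Rastogi and P.~Math\'e,
\emph{Inverse learning in Hilbert scales}, arXiv:2002.10208 (2020).

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_gain}]
Given $y\in Y$, let $z=(\tau I+A\Sigma_0A^*)^{-1}y$ and $w=Gy=\Sigma_0A^*z$.
Then $y=\tau z+Aw$ and $\ip{z}{Aw}=\ip{A^*z}{w}=\sum_iw_i^2/\lambda_i$.
Expanding the square and using \eqref{eq:link},
\begin{equation}\label{eq:square}
\|y\|^2\ge2\tau\ip{z}{Aw}+\|Aw\|^2
\ge\sum_i\left(\frac{2\tau}{\lambda_i}+\frac{\lambda_i^a}{L^2}\right)w_i^2
\ge\sum_i\frac{w_i^2}{\mu_i}.
\end{equation}
Every $\mu_i$ is at most $L^2\delta^{-a}$: use the first entry of the minimum
if $\lambda_i\le\delta$, and the second otherwise. Hence
$\|w\|^2\le L^2\delta^{-a}\|y\|^2$, which is the first claim. Keeping one term
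of \eqref{eq:square} gives $\ip{y}{G^*e_i}^2\le\mu_i\|y\|^2$ for all $y$, that
is, $\|G^*e_i\|^2\le\mu_i$. Summing over $i$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_bias}]
Cut $d_0=\Sigma_0^{s/2}v$ at the level $\delta$, writing
$d_0=g+\Sigma_0^{1+a/2}h$ with
\[
g=\sum_{\lambda_i\le\delta}\lambda_i^{s/2}v_ie_i,\qquad
h=\sum_{\lambda_i>\delta}\lambda_i^{(s-a-2)/2}v_ie_i .
\]
From $0\le s\le a+2$ and \eqref{eq:link} we have
\[
\|g\|\le\delta^{s/2}\|v\|,\qquad \|Ag\|\le L\delta^{a/2}\|g\|,\qquad
\|h\|\le\delta^{(s-a-2)/2}\|v\|.
\]
Lemma \ref{lem_gain} gives
\begin{equation}\label{eq:high}
\|Rg\|\le\|g\|+\|G\|\,\|Ag\|\le(1+L^2)\|g\|.
\end{equation}
Taking adjoints, and using \eqref{eq:link}, \eqref{eq:key} and Lemma
\ref{lem_gain} in turn,
\begin{equation}\label{eq:low}
\|R\Sigma_0^{1+a/2}\|=\|\Sigma_0^{a/2}\Sigma_0R^*\|\le L\|A\Sigma_0R^*\|
=L\tau\|G\|\le L^2\delta^{(a+2)/2}.
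\end{equation}
Adding the two contributions yields
$\|Rd_0\|\le(1+2L^2)\delta^{s/2}\|v\|$, as required.

Under Assumption \ref{assp_diag}, the identity $RT_n=I$ shows that $e_i$ is an
eigenvector of $R$ with eigenvalue
\[
\frac{\tau}{\tau+\lambda_i\kappa_i^2}\le\min\{1,L^2\tau i^{\nu}\}
\le(L^2\tau i^{\nu})^{\beta/\nu}\le L^2\tau^{\beta/\nu}i^{\beta}.
\]
Since $d_0=-\true$, it follows that $\|Rd_0\|\le L^2M\tau^{\beta/\nu}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_var}]
By Lemma \ref{lem_gain},
\[
\E\|J_2\|^2=\frac{\gamma^2}{n}\|G\|_{\HS}^2\le\frac{\gamma^2}{n}\sum_i\mu_i .
\]
The first claim follows from $\mu_i\le\lambda_i/\tau$ and $n\tau=\alpha$. Under
Assumption \ref{assp_diag}, put $k=\tau^{-1/\nu}$ and let $\ell\ge1$ be the
least integer greater than $k$. Comparing the tail with an integral,
\begin{align*}
\sum_i\mu_i&\le L^2\sum_{i\le k}i^{2p}+k^{\nu}\sum_{i\ge\ell}i^{-1-2\epsilon}\\
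&\le L^2k^{1+2p}+k^{\nu}\left(1+\frac1{2\epsilon}\right)\ell^{-2\epsilon}
\le c_2k^{1+2p}.
\end{align*}
This is the second claim.
\end{proof}

The proofs of Theorems \ref{thm_main}--\ref{thm_DM2} are now complete. The
remaining two proofs concern 3DVAR. In them we write $S=A\Sigma_0A^*$ and
$Q_j=I-\K_jA$, so that
\begin{equation}\label{eq:3rec}
\zeta_j-\true=Q_j(\zeta_{j-1}-\true)+\K_j\eta_j .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem_3bias}]
Let $F_0=0$ and $F_j=Q_jF_{j-1}+\K_j$. Then $I-F_jA=Q_j(I-F_{j-1}A)$, and so
$I_1=(I-F_nA)d_0$ by \eqref{eq:3rec}. For $t\ge0$ consider the usual functions
of iterated Tikhonov regularization,
\[
r_j(t)=\prod_{k=1}^j\frac{\alpha_k}{\alpha_k+t},\qquad
q_j(t)=\sum_{k=1}^j\frac{r_k(t)}{\alpha_k}.
\]
Since $tr_k/\alpha_k=r_{k-1}-r_k$, we have $tq_j=1-r_j$. Induction on the
recursion $F_j=F_{j-1}+\K_j(I-AF_{j-1})$ then gives $F_j=\Sigma_0A^*q_j(S)$.
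Consequently $(I-F_nA)\Sigma_0A^*=\Sigma_0A^*r_n(S)$. Moreover
\begin{equation}\label{eq:scalar}
0\le q_n(t)\le\sigma_n,\qquad tq_n(t)\le1,\qquad
0\le r_n(t)\le\frac{1}{1+\sigma_nt}.
\end{equation}
Now take $\tau=1/\sigma_n$ in Lemma \ref{lem_gain}. By \eqref{eq:scalar},
$(\tau+t)q_n(t)\le2$ and $(\tau+t)r_n(t)\le\tau$. As
$\Sigma_0A^*=G(\tau I+S)$, we conclude that
\[
\|F_n\|\le2\|G\|,\qquad\|(I-F_nA)\Sigma_0A^*\|\le\tau\|G\|.
\]
Hence, with $I-F_nA$ in place of $R$, the bound \eqref{eq:high} holds with
constant $1+2L^2$, and the bound \eqref{eq:low} is unchanged. The same
splitting of $d_0$ gives $\|I_1\|\le(1+3L^2)\delta^{s/2}\|v\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem_3var}]
For Data Model $2$, \eqref{eq:3rec} gives $I_2=F_n\eta$. By \eqref{eq:scalar},
\[
\|F_n\|_{\HS}^2\le\tr(\Sigma_0)\,\|\Sigma_0^{1/2}A^*q_n(S)\|^2
=\tr(\Sigma_0)\,\|Sq_n(S)^2\|\le\sigma_n\tr(\Sigma_0).
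\]
For Data Model $1$, the covariance $V_j$ of $\zeta_j$ satisfies $V_0=0$ and
$V_j=Q_jV_{j-1}Q_j^*+\gamma^2\K_j\K_j^*$. Identity \eqref{eq:key} with
$\tau=\alpha_j$ reads $Q_j\Sigma_0A^*=\alpha_j\K_j$, and it gives the Joseph
form
\[
Q_j\Sigma_0Q_j^*+\alpha_j\K_j\K_j^*=Q_j\Sigma_0
=\Sigma_0-\Sigma_0A^*(\alpha_jI+S)^{-1}A\Sigma_0\le\Sigma_0 .
\]
Since $1\le\theta_n\alpha_j$ for $j\le n$, induction on $j$ shows that
$V_j\le\gamma^2\theta_n\Sigma_0$ for all $j\le n$. Taking the trace at $j=n$
finishes the proof.
\end{proof}

\end{document}
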